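# Worst-Case Dependence of Neural Networks Along Trajectories with Applications to Adaptive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— In closed loop, the trajectory seen by a neural network depends on its weights. This paper bounds how much linear independence can be lost along an arbitrary trajectory in $\mathbb R^n$. Assume that the activation is piecewise analytic and nowhere algebraic, and that every hidden layer has at least $n$ neurons. For almost all parameters, the last hidden layer then satisfies at most $2n-2$ independent affine relations along every nonconstant continuous trajectory, whatever the width and depth. The bound drops to $n-1$ if the preceding hidden layer has at least $2n-1$ neurons, or if there is a single sigmoid or tanh layer. Examples show that $n-1$ relations can always occur, and that neither $2n-2$ nor $2n-1$ can be lowered for this class. For continuous activations, these bounds yield excitation guarantees for every bounded, uniformly continuous trajectory that moves a fixed amount in each time window.**

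## I. Introduction

Neural networks are standard regressors in adaptive control, where convergence of the output weights is usually deduced from persistence of excitation [2]. A network with $L$ hidden layers defines a regressor $\Phi:\mathbb R^n\to\mathbb R^m$ by

$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l)\in\mathbb R^{m_l},\qquad \Phi(x)=h^L. \tag{1}$$

Here $m_0=n$, $m_L=m$, and the hidden parameters are $\theta=(W,b)$.

For $L=1$ and a wide class of activations, Lamperski [1] showed that the entries of $\Phi$ are linearly independent for almost all $\theta$. Corollary 1 of [1] obtains persistence of excitation along any line chosen in advance. The order of these quantifiers cannot be reversed. If $m\ge n$, almost every $\theta$ admits a line on which the first $n$ neurons coincide.

Since a closed-loop trajectory depends on $\theta$ and need not be straight, we ask how much more can be lost. Define the *defect* of the regressor by

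$$d(\Phi)=\max_{S}\ \dim\{c\in\mathbb R^m : c^\top\Phi \text{ is constant on } S\},$$

where $S$ ranges over all uncountable subsets of $\mathbb R^n$. These include the images of all nonconstant continuous trajectories. Familiar regressors have defect close to $m$. A ReLU network is affine on some segment, so $d\ge m-1$. Polynomials of degree at most $q$ have $d\ge m-q$.

The main result of this paper concerns activations that are piecewise analytic and nowhere algebraic. If all $m_l\ge n$, then for almost all $\theta$,

$$n-1\ \le\ d(\Phi)\ \le\ \max\{n-1,\ 3n-2-m_{L-1}\}. \tag{2}$$

For $L=1$ the upper bound is $2n-2$, and an activation covered by [1] attains it. For $L\ge2$ the two sides agree once $m_{L-1}\ge 2n-1$, and this threshold is exact. So depth, an obstacle in Remark 3 of [1], improves the worst case here.

Independence on the whole input space has been studied for shallow networks [1], [3] and for deep networks with generic analytic activations [4]. For deep tanh networks, [5] proves independence of all parameter derivatives at regular parameters, including on generic samples. Excitation conditions for radial basis functions [6] and ReLUs [7] require the trajectory to visit prescribed regions. Estimation when only a subspace is excited is treated in [8]. We know of no earlier width-independent bound on the unexcited subspace that holds for all nonconstant trajectories.

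The use of algebraic differentials and their Lie derivatives comes from Ax's theorem on the exponential function [9]. Extensions such as [10] treat other special differential equations. Our main theorem assumes no differential equation, and uses the freedom to vary $\theta$ instead.

Section II proves (2) and gives the examples. Section III derives the consequences for adaptive control, and Section IV concludes.

*Notation:* "Almost all" and "null" refer to Lebesgue measure. The algebraic closure of a field $F$ is $\bar F$, and $\operatorname{trdeg}(g/F)$ is the transcendence degree of a tuple $g$ over $F$. A dot denotes $\partial/\partial t$. We write $a\perp T$ if $a^\top y=0$ for all $y\in T$.

## II. Linear Relations Along Curves

### A. Differentials of Fields

All fields below contain $\mathbb C$, and all derivations vanish on $\mathbb C$. For a field $M$, let $\Omega_M$ be the $M$-vector space of Kähler differentials. It is generated by symbols $df$, subject to additivity, the product rule, and $d\mathbb C=0$. These symbols record only algebraic relations, so $d(e^t)\ne e^t\,dt$. For a subfield $F$, let $\langle dF\rangle$ be the span of $\{df:f\in F\}$. We use two standard facts [9], [11, Ch. 16]:

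- The span of $dg$ modulo $\langle dF\rangle$ has dimension $\operatorname{trdeg}(g/F)$. In particular, enlarging $M$ preserves linear independence of differentials.
- A derivation $X$ of $M$ acts on $\Omega_M$ by $\mathcal L_X(f\,dg)=(Xf)\,dg+f\,d(Xg)$.

The common kernel of a set of derivations is a field, and it contains every element of $M$ that is algebraic over it.

The next lemma adapts a familiar argument on fields of definition. Compare the treatment of automorphism groups in [12].

***Lemma 1:*** *For $i=1,2$, let $\mathcal D_i$ be a set of derivations of $M$ with common kernel $F_i$. Let $R\subset\langle dF_1\rangle\cap\langle dF_2\rangle$ be a finite-dimensional subspace that is preserved by $\mathcal L_X$ for all $X\in\mathcal D_1\cup\mathcal D_2$. Then $R\subset\langle dE\rangle$, where $E=F_1\cap F_2$.*

*Proof:* Express $R$ in the differentials of a transcendence basis of $F_i$, and take a basis of $R$ in reduced echelon form. For $X\in\mathcal D_i$, the operator $\mathcal L_X$ differentiates coordinates. It sends each basis vector to an element of $R$ with zero pivot coordinates, which must be zero. Thus $R$ is spanned by forms $\sum_j f_j\,dg_j$ with $f_j,g_j\in F_i$.

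Let $U$ be an algebraically closed field of infinite transcendence degree over $M$, and let $R_U$ be the span of $R$ in $\Omega_U$. By the previous paragraph, every automorphism of $U$ that fixes $F_1$ or $F_2$ pointwise preserves $R_U$.

Let $\mathcal T$ be the set of tuples $c=(f_{aj},g_{aj})$ in $U$ such that the forms $\sum_jf_{aj}\,dg_{aj}$ span $R_U$. The finite index ranges are fixed so that $\mathcal T$ is nonempty. The automorphisms above preserve $\mathcal T$.

Choose $c\in\mathcal T$ and $i\in\{1,2\}$ to maximize $\operatorname{trdeg}(c/F_i)$, say with $i=1$. An automorphism over $F_1$ moves $c$ to a tuple that is algebraically independent from $M$ over $F_1$. After this move,

$$\operatorname{trdeg}(c/F_1)=\operatorname{trdeg}(c/M)\le\operatorname{trdeg}(c/F_2),$$

and maximality forces equality.

The Zariski closures of $c$ over $\bar F_1$ and $\bar F_2$ are absolutely irreducible. They contain its closure over $\bar M$ and have the same dimension, so all three coincide. A variety has a smallest field of definition [13, Ch. I], so this one is defined over $\bar F_1\cap\bar F_2$.

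The minimal polynomial over $M$ of an element of $\bar F_1\cap\bar F_2$ has coefficients algebraic over each $F_i$. These coefficients therefore lie in $E$. Hence $\bar F_1\cap\bar F_2=\bar E$, and $\operatorname{trdeg}(c/E)=\operatorname{trdeg}(c/M)$. It follows that any combination of $dc$ lying in the span of $dM$ lies in the span of $dE$. Every element of $R$ is such a combination. ∎

### B. An Intermediate Result on Families of Curves

Let $M$ be the field of meromorphic germs in $(\theta,t)$ at a point of $\mathbb C^p\times\mathbb C$, and let $C=\{f\in M:\dot f=0\}$. Let $\mathcal V$ be the $M$-span of the $p+1$ coordinate vector fields.

Fix holomorphic germs $z_1,\dots,z_N$. For each $i$, let $\sigma_i$ be a non-algebraic holomorphic germ in one variable, centered at the value of $z_i$ at the base point. Set

$$\omega_i=d\big(\sigma_i(z_i)\big)-\sigma_i'(z_i)\,dz_i,\qquad B=\Big\{a\in M^N:\sum_ia_i\omega_i\in\langle dC\rangle\Big\},$$

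and let $\mathcal V_0=\{X\in\mathcal V:Xz=0\}$. The next lemma shows that a large space $B$ confines the velocity $\dot z$ to a small subspace.

***Lemma 2:*** *There is a subspace $T\subset M^N$ with $\dot z\in T$ and $\dim B+\dim T\le N$, such that every $X\in\mathcal V_0$, applied entrywise, preserves both $B$ and $T$.*

*Proof:* Let $A$ be the common kernel of $\mathcal V_0$, and let $E=A\cap C$. The field $A$ contains all $z_i$ and $\sigma_i^{(j)}(z_i)$. Define

$$\omega_{ij}=d\big(\sigma_i^{(j)}(z_i)\big)-\sigma_i^{(j+1)}(z_i)\,dz_i,\qquad j\ge0.$$

The chain rule gives

$$\mathcal L_X\omega_{ij}=(Xz_i)\,\omega_{i,j+1}\quad\text{for all }X\in\mathcal V. \tag{3}$$

Let $H$ be the span of the $\omega_{ij}$ with $\dot z_i\neq0$, and let $R=H\cap\langle dC\rangle$. By (3), each $\mathcal L_X$ preserves $H$, and $\mathcal L_{fX}=f\mathcal L_X$ on $H$. Coordinate vector fields preserve $C$, so they preserve $R$. Hence $\mathcal L_X$ preserves $R$ for every $X\in\mathcal V$.

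We claim that $R$ is finite-dimensional. Let the ring of differential operators $M[\partial_t]$ act on $H$ through $\mathcal L_{\partial_t}$. By (3), this module is generated by finitely many $\omega_i$. The ring is left Noetherian, so the submodule $R$ is finitely generated. A generator has the form $\sum_jf_j\,dc_j$ with $c_j\in C$, and all its derivatives lie in the span of the same $dc_j$. This proves the claim.

Since $R\subset\langle dA\rangle\cap\langle dC\rangle$, Lemma 1 gives $R\subset\langle dE\rangle$. If $\dot z_i=0$, then $z_i,\sigma_i(z_i)\in E$, so $\omega_i\in\langle dE\rangle$ as well. Therefore

$$B=\Big\{a\in M^N:\sum_ia_i\omega_i\in\langle dE\rangle\Big\}. \tag{4}$$

For $X\in\mathcal V_0$, the operator $\mathcal L_X$ kills each $\omega_i$ and preserves $\langle dE\rangle$. Thus $XB\subset B$.

Now set $T=\{Yz:Y\in\mathcal V,\ YE=0\}$, which contains $\dot z$. For $X\in\mathcal V_0$ and such a $Y$, we have $X(Yz)=[X,Y]z$, and $[X,Y]$ kills $E$. Thus $XT\subset T$.

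Choose an index set $I$ such that $T$ projects isomorphically onto $M^I$. There are fields $Y_i$ killing $E$ such that $(Y_iz_j)_{i,j\in I}$ is the identity matrix. We claim that the $2|I|$ germs $z_i,\sigma_i(z_i)$, $i\in I$, are algebraically independent over $E$.

Suppose they satisfy a nonzero polynomial whose coefficient vector $e$ has entries in $E$. Choose a nearby point at which $e$ and the $Y_i$ are holomorphic, $e\ne0$, and the map $e$ has locally constant rank. The level set of $e$ through this point is a manifold, and the $Y_i$ are tangent to it. So its image under $(z_i)_{i\in I}$ contains an open set. A nonzero complex polynomial then vanishes on a product of pieces of the graphs of the $\sigma_i$. This is impossible, because each piece is Zariski dense in $\mathbb C^2$.

It follows that the $\omega_i$ with $i\in I$ are independent modulo $\langle dE\rangle$. By (4), $\dim B\le N-|I|$. ∎

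### C. Relations Among Neural Network Activations

Call $\sigma:\mathbb R\to\mathbb R$ *admissible* if there is a closed discrete set $Z$ such that, on each component of $\mathbb R\setminus Z$, it is real analytic and satisfies no nonzero polynomial identity $Q(s,\sigma(s))=0$.

Sigmoid, Tanh, TanhShrink, SoftPlus, LogSigmoid, SiLU, Mish, and GELU are admissible. Indeed, each is analytic and differs from an affine function by a nonzero term that decays faster than every power as $s\to+\infty$. No algebraic function does so.

The next lemma turns a non-null set of bad parameters into an analytic family of curves.

***Lemma 3:*** *Let $\sigma$ be admissible, and suppose that $\{\theta:d(\Phi)\ge k\}$ is not null. Then there are an analytic map $x(\theta,t)$ on an open ball, with $\dot x\ne0$, and an analytic $k\times m$ matrix $K(\theta)$ of rank $k$, such that $K(\theta)\Phi(x(\theta,t))$ is independent of $t$. Along this family, each entry of each $z^l$ is either constant in $(\theta,t)$ or stays in one component of $\mathbb R\setminus Z$.*

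*Proof:* Cover $\mathbb R$ by countably many pieces, each a point of $Z$ or a compact interval disjoint from $Z$. Fix an integer radius and one piece per neuron. Let $P$ be the set of $(\theta,x)$ within that radius for which every pre-activation lies in its piece. The set $P$, and the restriction of $\Phi$ to it, are definable in the o-minimal structure $\mathbb R_{\rm an}$. Countably many such sets cover all $(\theta,x)$.

If $d(\Phi)\ge k$, then for some $P$, some $K$ of rank $k$, and some $c$, the set

$$\{x:(\theta,x)\in P,\ K\Phi(x)=c\} \tag{5}$$

is infinite. For fixed $P$, the parameters with this property form a definable set. One of these sets is not null, so it has interior.

We use two properties of $\mathbb R_{\rm an}$ [14]: definable families of nonempty sets have definable selections, and definable sets and maps admit finite analytic cell decompositions. Select $K(\theta)$ and $c(\theta)$, and shrink to an open set where they are analytic. Decompose the set of $(\theta,x)$ with $x$ in (5). Some cell lies over an open set of parameters and has fibers of positive dimension. Varying one of its free fiber coordinates gives $x(\theta,t)$. ∎

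***Theorem 1:*** *Let $\sigma$ be admissible, and let $m_l\ge n$ for all $l$. For almost all $\theta$,*

$$d(\Phi)\le\max\{n-1,\ 3n-2-m_{L-1}\}.$$

*In particular, $d(\Phi)\le2n-2$, and $d(\Phi)\le n-1$ if $m_{L-1}\ge2n-1$.*

*Proof:* Suppose that $d(\Phi)\ge k\ge n$ on a set that is not null. We will show that $k\le3n-2-m_{L-1}$.

Complexify the family from Lemma 3 at a point. Let $z\in M^N$ list the pre-activations of all layers. If $z_i$ is a nonconstant germ, let $\sigma_i$ be the germ of $\sigma$. Otherwise, let $\sigma_i$ be any non-algebraic germ with value $\sigma(z_i)$ and nonzero derivative at $z_i$. This replacement changes no $h^l$ along the family.

Let $D^l$ be the diagonal matrix of the $\sigma_i'(z_i)$ in layer $l$. It is invertible over $M$, and

$$\dot z^l=W^l\dot h^{l-1},\qquad \dot h^l=D^l\dot z^l. \tag{6}$$

Take $B$ and $T$ from Lemma 2.

*Step 1: Every $\dot h^l$ is nonzero.* This holds for $l=0$. Suppose that $\dot h^{l-1}\ne0$ but $\dot h^l=0$. Then the first $n$ entries of $z^l$ form a vector $c\in C^n$. Let $J$ be their Jacobian with respect to the network input, computed using the $\sigma_i$. Since $J\dot x=0$, there is a nonzero $\lambda\in M^n$ with $\lambda^\top J=0$.

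Differentiate $c$ with respect to $W^l_{ij}$, where $i\le n$, and multiply by $\lambda^\top$. The term arising from the variation of $x$ disappears, leaving

$$\lambda_i\,h^{l-1}_j=\lambda^\top\frac{\partial c}{\partial W^l_{ij}}.$$

So multiplication by $h_j^{l-1}$ preserves the nonzero, finite-dimensional $C$-span of $\lambda_1,\dots,\lambda_n$. Thus $h_j^{l-1}$ is algebraic over $C$, and so belongs to $C$. This holds for every $j$, contradicting $\dot h^{l-1}\neq0$.

*Step 2: There are few constraints on the weights.* Let $V=(V^1,\dots,V^L)$ denote an array over $M$ with the shape of $W$. Let $\mathcal N$ be the space of linear functionals of $V$ that vanish at $V=XW$ for all $X\in\mathcal V_0$.

Consider the $M$-linear map $X\mapsto(Xz,XW)$ on $\mathcal V$. Its target has dimension $p$, because there is one bias per neuron. If $X$ is in the kernel and $Xx=0$, then (1) gives $Xb=0$. Hence $X$ is a multiple of $\partial_t$, and $\dot x\ne0$ forces $X=0$. So the kernel has dimension at most $n$, and the image has codimension at most $n-1$. Intersecting the image with the subspace whose first component is zero gives

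$$\dim\mathcal N\le n-1. \tag{7}$$

*Step 3: Constraints from the velocity.* For $\xi\in M^n$, define $y(V,\xi)\in M^N$ by

$$y^1=V^1\dot x+W^1\xi,\qquad y^l=V^l\dot h^{l-1}+W^lD^{l-1}y^{l-1}\quad(l\ge2).$$

By (6), $y(0,\dot x)=\dot z\in T$. So $T_1=T+y(0,M^n)$ has dimension at most $\dim T+n-1$.

Let $X\in\mathcal V_0$. Since $XD^l=0$, applying $X$ to (6) gives $y(XW,X\dot x)=X\dot z\in T$. Therefore $y(XW,0)\in T_1$, and

$$\mathcal N_1=\{V\mapsto\beta^\top y(V,0):\beta\perp T_1\}\subset\mathcal N.$$

By Step 1, $V\mapsto y(V,0)$ maps onto $M^N$, as one can solve for $V$ layer by layer. Lemma 2 now gives

$$\dim\mathcal N_1=N-\dim T_1\ge\dim B-n+1. \tag{8}$$

*Step 4: Constraints from the relations.* Let $a^L$ lie in the $M$-span of the rows of $K$, and define $a^{l-1}=(W^l)^\top D^la^l$ for $l=L,\dots,1$. Write $\omega^l$ for the vector of the $\omega_i$ in layer $l$. Modulo $\langle dC\rangle$, we have $K\,dh^L\equiv0$ and $dh^l\equiv\omega^l+D^lW^l\,dh^{l-1}$. Thus

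$$0\equiv(a^L)^\top dh^L\equiv\sum_{l=1}^L(a^l)^\top\omega^l+(a^0)^\top dx.$$

Also $(a^0)^\top\dot x=(a^L)^\top\dot h^L=0$, so the map $a^L\mapsto a^0$ has rank at most $n-1$. Its kernel yields a subspace $B_0\subset B$ of vectors $a=(a^1,\dots,a^L)$, with $\dim B_0\ge k-n+1\ge1$.

Define a linear map $G:B\to M^{m_{L-1}}$ by

$$G(a)=(W^L)^\top D^La^L-a^{L-1},$$

omitting the last term if $L=1$. It vanishes on $B_0$. Fix a nonzero $a\in B_0$, so that $a^L\ne0$. Applying $X\in\mathcal V_0$ to $G(a)=0$ gives

$$(XW^L)^\top D^La^L=-G(Xa)\in G(B),$$

because $XB\subset B$. Hence

$$\mathcal N_2=\{V\mapsto(D^La^L)^\top V^L\eta:\eta\perp G(B)\}\subset\mathcal N,$$

and

$$\dim\mathcal N_2=m_{L-1}-\dim G(B)\ge m_{L-1}-\dim B+k-n+1. \tag{9}$$

*Step 5: Counting.* On arrays whose only nonzero block is $V^L$, an element of $\mathcal N_1$ has the form $(\beta^L)^\top V^L\dot h^{L-1}$. It can equal an element of $\mathcal N_2$ only if $\eta$ is a multiple of $\dot h^{L-1}$. So $\dim(\mathcal N_1\cap\mathcal N_2)\le1$. Adding (8) and (9) cancels $\dim B$, and (7) gives

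$$n-1\ge\dim(\mathcal N_1+\mathcal N_2)\ge m_{L-1}+k-2n+1.$$

This is the required bound. ∎

***Remark 1:*** For $n=1$, the theorem gives $d(\Phi)=0$. Restricting a network to a fixed line is a surjective linear map on parameters. So for admissible activations and almost all $\theta$, the entries of $\Phi$ are independent on every segment of a line chosen in advance, at any depth.

For a single hidden layer, several common activations satisfy a better bound. It follows from Ax's theorem, combined with generic coefficients in the manner of [15].

***Theorem 2:*** *Let $L=1$. Let $\sigma$ be analytic on $\mathbb R$ with $\sigma(s)=Q(s,e^s)$, where $Q$ is a rational function that depends on its second argument. Then $d(\Phi)\le n-1$ for almost all $\theta$. This covers Sigmoid, Tanh, TanhShrink, SiLU, and Mish.*

*Proof:* The function $e^s$ is algebraic over $\mathbb C(s,\sigma(s))$, so $\sigma$ is admissible. Suppose the claim fails, so that $m\ge n$. Take the family from Lemma 3 with $k=n$, and fix a $\theta$ in it whose weights are algebraically independent over $\mathbb Q$.

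Let $r$ be the dimension of the space of $q\in\mathbb Q^m$ for which $q^\top z^1$ is constant in $t$. Any $n$ independent rational vectors $q$ give independent rows $q^\top W^1$, since the determinant is a nonzero rational polynomial in the weights. Hence $r\le n-1$, and the curve lies in an affine subspace of dimension $n-r$.

Ax's theorem [9] states that if $j\ge1$ holomorphic germs $y_1(t),\dots,y_j(t)$ are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}(y,e^y/\mathbb C)\ge j+1$. Apply it to $m-r$ such entries of $z^1$. These entries and their exponentials are algebraic over $\mathbb C(x,h^1)$. Since $h^1$ satisfies $n$ independent affine relations,

$$m-r+1\le\operatorname{trdeg}(x,h^1/\mathbb C)\le(n-r)+(m-n),$$

a contradiction. ∎

### D. Sharpness of the Bounds

***Lemma 4:*** *Let $\sigma$ be admissible. For every $\theta$, every $l$, and every matrix $P$ with $m_l$ columns and rank less than $n$, the function $Ph^l$ is constant on some smooth arc.*

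*Proof:* A pre-activation that is analytic on a ball is either constant or avoids $Z$ on a smaller ball. Treating the neurons in order gives a ball on which $h^l$ is analytic. Apply the constant rank theorem where the Jacobian of $Ph^l$ has maximal rank. ∎

In particular, a layer with fewer than $n$ neurons forces $d(\Phi)=m$. So the width assumption in Theorem 1 is needed.

The examples below use $\sigma(s)=|s|^\nu$ with irrational $\nu>0$. This activation is admissible, and it has any prescribed finite smoothness when $\nu$ is large. It is also covered by Theorem 1 of [1], since its Fourier transform away from zero is a nonzero multiple of $|\omega|^{-1-\nu}$.

***Theorem 3:*** *Let $n\ge2$ and $m_l\ge n$ for all $l$.*

*(a) For every admissible $\sigma$ and every $\theta$, we have $d(\Phi)\ge n-1$.*

*(b) If $\sigma(s)=|s|^\nu$, $L=1$, and $m\ge2n$, then $d(\Phi)=2n-2$ for almost all $\theta$.*

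*(c) If $\sigma(s)=|s|^\nu$, $L\ge2$, $m\ge2n$, and $m_{L-1}\le2n-2$, then $d(\Phi)\ge n$ on a nonempty open set of parameters.*

*Proof:* For (a), apply Lemma 4 to the first $n-1$ entries of $\Phi$.

For (b), almost every $\theta$ has a point $v$ where the first $n$ pre-activations vanish, and a different point $w$ where the next $n$ vanish. On the line $v+t(w-v)$, the first $n$ neurons are multiples of $|t|^\nu$ and the next $n$ are multiples of $|1-t|^\nu$. This gives $2n-2$ independent relations. Theorem 1 gives the reverse inequality.

For (c), choose the first $L-1$ layers so that $h^{L-1}$ is an analytic immersion near $0$. For example, let each weight matrix be an $n\times n$ identity block padded with zeros, and take positive biases.

Choose affine functions $p_1,\dots,p_{n-1}$ on $\mathbb R^{m_{L-1}}$ such that the $p_i\circ h^{L-1}$ vanish at $0$ with independent gradients. The space of affine functions has dimension at most $2n-1$. So there are affine functions $\ell_1,\dots,\ell_n$ that span it together with the $p_i$. Set

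$$p_n=-\sum_{i<n}p_i,\qquad \ell_{n+i}=p_i-\ell_i\quad(1\le i\le n).$$

Use $\ell_1,\dots,\ell_{2n}$ as pre-activations in the last layer. They span the affine functions and sum to zero.

Since they span, after any small perturbation of $\theta$ there is a vector $\gamma$ near $(1,\dots,1)$ with $\sum_i\gamma_i\ell_i=0$. By the implicit function theorem, the first $n-1$ of the functions

$$(\gamma_i\ell_i+\gamma_{n+i}\ell_{n+i})\circ h^{L-1},\qquad 1\le i\le n,$$

vanish on a common arc. The last one vanishes there too, because their sum is zero. On this arc, $\gamma_i^\nu\Phi_i=\gamma_{n+i}^\nu\Phi_{n+i}$ for $i=1,\dots,n$. ∎

***Example 1:*** "Non-algebraic" cannot be weakened to "non-polynomial" in Theorem 1. Take $\sigma(s)=\sqrt{|s|}$, $n=2$, $L=1$, and $m=5$. Any five lines close to five distinct tangents of a circle are tangent to an ellipse. Let these be the zero sets of the pre-activations, which is an open condition on $\theta$.

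In affine coordinates where the ellipse is $(\cos t,\sin t)$, each pre-activation is a multiple of $1-\cos(t-t_i)=2\sin^2((t-t_i)/2)$. On an arc avoiding the $t_i$, all five neurons lie in the span of $\sin(t/2)$ and $\cos(t/2)$. Thus $d(\Phi)\ge3>2n-2$.

## III. Application to Persistence of Excitation in Control

### A. General Result

Consider the system

$$\dot x_t=f(x_t)+g(x_t)u_t+c+\Theta\Phi(x_t),$$

where $f$ and $g$ are known, while $c\in\mathbb R^n$ and $\Theta\in\mathbb R^{n\times m}$ must be estimated. Let $\Psi=\begin{bmatrix}1&\Phi^\top\end{bmatrix}^\top$.

Call a trajectory *persistently moving* if it is bounded and uniformly continuous, and there are $\Delta,\rho>0$ such that its image on every window $[\tau,\tau+\Delta]$ has diameter at least $\rho$. Unlike the condition in Proposition 1 of [1], this makes no reference to the network.

***Proposition 1:*** *Let $\Phi$ be continuous and let $x_t$ be persistently moving. There is an $\alpha>0$ such that, for every $\tau\ge0$, the matrix*

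$$\int_\tau^{\tau+\Delta}\Psi(x_t)\Psi(x_t)^\top dt$$

*has at most $d(\Phi)$ eigenvalues below $\alpha$. The number $\alpha$ depends only on $\Phi$, $\Delta$, $\rho$, a bound on $x_t$, and its modulus of continuity.*

*Proof:* Otherwise, there are paths on $[0,\Delta]$ obeying these bounds whose matrices have $d(\Phi)+1$ eigenvalues tending to zero. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a path of diameter at least $\rho$. The limiting matrix has nullity at least $d(\Phi)+1$. Each null vector $(v_0,v)$ satisfies $v_0+v^\top\Phi=0$ on that path, and $v$ determines $v_0$. This contradicts the definition of $d(\Phi)$. ∎

For continuous activations, Theorems 1 and 2 thus bound the number of unexcited directions by $2n-2$ or $n-1$. When the bound is $n-1$, we can characterize the linear families of output layers for which motion alone gives full excitation.

***Corollary 1:*** *Let $\sigma$ be continuous and admissible, and suppose that $d(\Phi)\le n-1$. For a subspace $\mathcal S\subset\mathbb R^{n\times m}$, the following are equivalent.*

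*(i) Every nonzero matrix in $\mathcal S$ has rank $n$.*

*(ii) For every persistently moving trajectory, there are $\Delta,\alpha>0$ such that*

$$\int_\tau^{\tau+\Delta}\|c+\Theta\Phi(x_t)\|^2dt\ge\alpha\big(\|c\|^2+\|\Theta\|_F^2\big)\quad\text{for all }\tau\ge0,\ c\in\mathbb R^n,\ \Theta\in\mathcal S. \tag{10}$$

*Proof:* Assume (i). If (10) fails, the same compactness argument gives a nonconstant path and a pair $(c,\Theta)$ of unit norm, with $\Theta\in\mathcal S$, such that $c+\Theta\Phi=0$ on the path. Then $\Theta\ne0$, and its $n$ independent rows contradict $d(\Phi)\le n-1$.

Conversely, let $\Theta\in\mathcal S$ be nonzero with rank less than $n$. By Lemma 4, $c+\Theta\Phi$ vanishes on an arc for some $c$. Periodic motion along this arc violates (10). ∎

***Example 2:*** A convolutional output layer satisfies (i). Set $\Theta_{ij}=\vartheta_{j-i+1}$, where $\vartheta\in\mathbb R^{m-n+1}$ and out-of-range entries are zero. The first nonzero entry of $\vartheta$ gives an invertible triangular $n\times n$ submatrix.

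This restriction preserves universal approximation. Take one tanh layer with independent standard Gaussian parameters, and let $m\to\infty$. Almost surely, the blocks of $n$ consecutive neurons are dense among all $n$-tuples of neurons. A vector measure $\mu$ on a compact set that annihilates all these models therefore satisfies

$$\sum_{i=1}^n\int\tanh(w_i^\top x+b_i)\,d\mu_i(x)=0\quad\text{for all }w_i,b_i.$$

Setting all but one pair $(w_i,b_i)$ to zero gives $\mu_i=0$, because tanh neurons span a dense subspace of the continuous functions [16]. So, almost surely, these models approximate every continuous vector field on compact sets, and each of them is fully excited by every persistently moving trajectory.

### B. Discussion on Reference Tracking

Model reference adaptive controllers aim to make $x_t$ track a solution of $\frac{d\hat x_t}{dt}=A_r\hat x_t+B_rr_t$. Corollary 2 of [1] requires $\hat x_t$ to pass near points determined by the network. The results above need only that it keep moving.

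***Corollary 2:*** *If $\hat x_t$ is persistently moving, $x_t$ is continuous, and $x_t-\hat x_t\to0$, then $x_t$ is persistently moving. In particular, under the assumptions of Corollary 1 and condition (i), it satisfies (10).*

*Proof:* The difference $x_t-\hat x_t$ is continuous and tends to zero, so $x_t$ is bounded and uniformly continuous. Choose $t_0$ such that $\|x_t-\hat x_t\|\le\rho/4$ for $t\ge t_0$. On every window of length $\Delta+t_0$, the image of $x_t$ has diameter at least $\rho/2$. ∎

The exceptional null set of parameters does not depend on the reference. The reference may therefore be chosen after the network is known, or generated by feedback.

## IV. Conclusion

For admissible activations and layers of width at least $n$, almost every network loses at most $2n-2$ directions along any nonconstant continuous trajectory. The worst-case loss is exactly $n-1$ when $m_{L-1}\ge2n-1$, and both numbers are optimal for this class.

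Several questions remain. We have not determined the exact worst case when $n<m_{L-1}<2n-2$. For a single SoftPlus, LogSigmoid, or GELU layer, we have shown only that $n-1\le d(\Phi)\le2n-2$. Finally, the constant $\alpha$ comes from compactness, and its dependence on the width is not quantified.

## References

[1] A. Lamperski, "Neural network independence properties with applications to adaptive control," in *IEEE Conference on Decision and Control*, 2022.

[2] S. Sastry and M. Bodson, *Adaptive Control: Stability, Convergence and Robustness*. Prentice Hall, 1989.

[3] F. Albertini, E. D. Sontag, and V. Maillot, "Uniqueness of weights for neural networks," in *Artificial Neural Networks for Speech and Vision*, pp. 115–125, 1993.

[4] L. Zhang, "Linear independence of generalized neurons and related functions," arXiv:2410.03693, 2024.

[5] P. Grohs and M. Trödler, "Full rank and stable sampling of tanh networks," arXiv:2611.25867, 2026.

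[6] A. Kurdila, F. J. Narcowich, and J. D. Ward, "Persistency of excitation in identification using radial basis function approximants," *SIAM Journal on Control and Optimization*, vol. 33, pp. 625–642, 1995.

[7] T. Lekang and A. Lamperski, "Sufficient conditions for persistency of excitation with step and ReLU activation functions," in *IEEE Conference on Decision and Control*, 2022.

[8] G. Cao, S. Wang, M. Guay, J. Wang, Z. Duan, and M. M. Polycarpou, "Partial excitation in parameter learning," arXiv:2503.02235, 2025.

[9] J. Ax, "On Schanuel's conjectures," *Annals of Mathematics*, vol. 93, pp. 252–268, 1971.

[10] D. Blázquez-Sanz, G. Casale, J. Freitag, and J. Nagloo, "A differential approach to Ax-Schanuel, I," arXiv:2102.03384, 2021.

[11] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[12] M. Rovinsky, "Motives and admissible representations of automorphism groups of fields," *Mathematische Zeitschrift*, vol. 249, 2005.

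[13] A. Weil, *Foundations of Algebraic Geometry*, revised ed. American Mathematical Society, 1962.

[14] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[15] B. Zilber, "Raising to powers in algebraically closed fields," *Journal of Mathematical Logic*, vol. 3, 2003.

[16] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, pp. 251–257, 1991.
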